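\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\gap}{\medskip}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}

\title{\bf A Fiedler--Pt\'ak theorem for $Z$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $Z$-matrix has the $Q$-property exactly when its principal minors are positive. Gowda, Luo, Qi, and Xiu left open how determinants are related to the $Z$-property for tensors. We show that the matrix theorem holds for $Z$-tensors of every order and dimension once minors are indexed by lattices instead of index sets. A $Z$-tensor is a $Q$-tensor if and only if its \emph{dyadic minors} are positive. These are sparse resultants attached to sublattices whose index is a power of two, and for matrices they are the principal minors. No dyadic minor on the full index set can be omitted or replaced by other sparse minors. In particular, ordinary principal minors do not suffice when the order is at least three and the dimension is at least two. For $Z$-tensors of even order, we also characterize the $Q$-property by local degrees.
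\end{abstract}

\section{Introduction}
Let $\A=[a_{i_1i_2\cdots i_m}]$ be a real tensor of order $m\geq 2$ and dimension $n$, and put $d:=m-1$. The tensor defines a homogeneous polynomial map $F(x)=\A x^{d}$ with components
$$F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{i\,i_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
For $q\in\RR^n$, the tensor complementarity problem TCP$(\A,q)$ asks for a vector $x$ such that
$$x\geq 0,\qquad F(x)+q\geq 0,\qquad \langle x,F(x)+q\rangle=0.$$
If this problem is solvable for every $q$, then $\A$ is a \emph{$Q$-tensor}. A \emph{$Z$-tensor} has non-positive off-diagonal entries, so it has the form $r\I-\B$ with $\I$ the identity tensor and $\B$ nonnegative. It is a \emph{strong $M$-tensor} if $r$ exceeds the spectral radius of $\B$.

For $m=2$, a classical theorem of Fiedler and Pt\'ak \cite{FP} says that a $Z$-matrix is a nonsingular $M$-matrix, or equivalently a $Q$-matrix, if and only if its principal minors are positive; see also \cite{BP,CPS}. For tensors, characterizations by eigenvalues, semipositivity and diagonal scaling are given in \cite{DQW,ZQZ}. Gowda, Luo, Qi, and Xiu \cite{GLQX} proved that a $Z$-tensor is a $Q$-tensor exactly when it is a strong $M$-tensor. They then turned to principal minors. Tensors have a determinant, namely the resultant of $F_1,\ldots,F_n$ \cite{Qi,HHLQ}, but they observed that its relation to the $Z$-property was unclear. They used local degrees as a substitute, and showed that every principal subtensor of a strong $M$-tensor of even order has degree one. No converse is asserted there, and we know of no later characterization by minors. (Positivity of the coefficients of $\det(\A+t\I)$ is a valid criterion, but it is a direct restatement of the eigenvalue test.)

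The obstacle is already visible for $m=3$ and $n=2$. Let
\begin{equation}\label{binary}
F_1=a\,x_1^2-b\,x_1x_2-c\,x_2^2,\qquad F_2=a'x_2^2-b'x_1x_2-c'x_1^2,
\end{equation}
with $b,c,b',c'\geq 0$. The principal minors are $a$, $a'$ and
$$\det\A=(aa'-cc')^2-(ab'+bc')(a'b+b'c).$$
Take $a=a'=1$ and $b=b'=0$. The choices $cc'=1/2$ and $cc'=3/2$ give the same principal minors, but only the first gives a $Q$-tensor. The missing quantity is $aa'-cc'$. It is not the determinant of any principal subtensor. It arises by retaining only the monomials with even exponents.

\gap
In the first part of the paper, we identify the missing minors in general. A monomial $x^\alpha$ of $F_i$ determines the integer vector $\alpha-de_i$. Given a lattice, we retain the monomials whose vectors lie in it and take the sparse resultant of what remains. When the retained pattern is connected and the lattice has index a power of two, we call the result a \emph{dyadic minor}. Our main result (Theorem \ref{main}) is that \emph{a $Z$-tensor of any order and dimension is a $Q$-tensor if and only if all its dyadic minors are positive}. For $m=2$, this is the Fiedler--Pt\'ak theorem. For symmetric $Z$-tensors of even order, it is a criterion for positive definiteness.

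In the second part, we show that these minors are forced. For each dyadic minor on the full index set, there is a $Z$-tensor for which this minor is negative and every other sparse minor is positive (Theorem \ref{sharp}). We also show that the converse of the degree theorem of \cite{GLQX} is false, and that it becomes true when lattices of exponent two are included (Theorem \ref{degree}).

The main argument is a descent. If a minor has the wrong sign to detect a failure of the $Q$-property, the cause is a second real eigenvector. Its signs define a sublattice of index two on which the failure persists. The tools are standard. Sparse resultants, and the recovery of a common root from the tangent hyperplane of a resultant variety, come from \cite{GKZ,Stu}; the role of lattice indices in that theory is discussed in \cite{DS}. The Perron--Frobenius facts in Section 2 are essentially those of \cite{YY,FGH}. The group of Perron eigenvectors was studied in \cite{FBH}, and Fan \cite{Fan} showed that its order is the multiplicity of the spectral radius. Theorem \ref{geometry}(iii) below is a sparse version of that result.

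\gap
Section 2 collects the facts on $Z$-tensors that we need. Section 3 constructs the minors, and Section 4 proves the main theorem. Section 5 treats irredundancy and local degrees.

\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, $e_i$ for the unit vectors, and $e$ for the vector of ones. For a vector $x$, we define $|x|$ and $x^{[d]}$ componentwise, and $x^v:=\prod_jx_j^{v_j}$. Tensors may be indexed by any nonempty $S\subseteq[n]$, and $\A[S]$ denotes a principal subtensor. All properties considered here depend only on $F$, so we identify tensors that define the same map.

A \emph{step at $i$} is an integer vector $v$ with
$$\sum_jv_j=0,\qquad v_i\geq -d,\qquad v_j\geq 0\ \ (j\neq i).$$
The monomials of degree $d$ are exactly the products $x_i^dx^v$ with $v$ a step at $i$. Thus we can write
\begin{equation}\label{steps}
F_i(x)=\sum_{v}a_{iv}\,x_i^dx^v.
\end{equation}
Here $a_{i0}$ is the diagonal entry, and the $Z$-property says that $a_{iv}\leq 0$ for $v\neq 0$. The \emph{digraph} of a tensor has an arc $i\to j$, where $j\neq i$, if $a_{iv}\neq 0$ for some $v$ with $v_j>0$.

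The determinant is an irreducible polynomial in the coefficients $a_{iv}$. It satisfies $\det\I=1$, and it vanishes exactly when $F$ has a nonzero complex zero \cite{GKZ,HHLQ}.

\begin{proposition}[{\cite[Theorem 4.3 and Proposition 2.1]{GLQX}}]\label{known}
For a $Z$-tensor $\A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is a $Q$-tensor.
\item[(b)] $\A$ is a strong $M$-tensor.
\item[(c)] $\A u^d>0$ for some $u>0$.
\item[(d)] There is no nonzero $x\geq 0$ with $\A x^d\leq 0$.
\end{enumerate}
If these conditions fail, then $(\A+\lambda\I)u^d=0$ for some $\lambda\geq 0$ and some nonzero $u\geq 0$.
\end{proposition}

By (c), the strong $M$-property is open among $Z$-tensors. It is preserved by passing to principal subtensors, by deleting off-diagonal coefficients, and by adding $t\I$ with $t\geq 0$. For a $Z$-tensor $\A$ and a complex vector $x$, the triangle inequality gives
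\begin{equation}\label{triangle}
\A x^d=0\ \Longrightarrow\ \A|x|^d\leq 0.
\end{equation}
Hence a strong $M$-tensor has a nonzero determinant.

\begin{lemma}\label{perron}
Let $\C=[a_{iv}]$ be a $Z$-tensor on $S$ with a strongly connected digraph. Suppose $\C u^d=0$ for some $u>0$. Then:
\begin{enumerate}
\item[(i)] Every $x\geq 0$ with $\C x^d\leq 0$ is a multiple of $u$.
\item[(ii)] The nonzero complex zeros of $\C x^d$ are the vectors $x_j=c\,\omega_ju_j$ with $c>0$, $|\omega_j|=1$, and $\omega^v=1$ whenever some $a_{iv}\neq 0$.
\item[(iii)] Every proper principal subtensor of $\C$ is a strong $M$-tensor. So is every tensor obtained from $\C$ by deleting at least one nonzero off-diagonal coefficient.
\item[(iv)] The Jacobian $J$ of $\C x^d$ at $u$ has rank $|S|-1$, and all entries of $\adj J$ are positive.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x\neq 0$. Scale $x$ so that $x\leq u$ and $K:=\{i:x_i=u_i\}$ is nonempty. For $i\in K$,
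$$0\geq(\C x^d)_i-(\C u^d)_i=\sum_{v\neq 0}|a_{iv}|\,\big(u^{de_i+v}-x^{de_i+v}\big).$$
Every term on the right is nonnegative, so every term vanishes. Hence all arcs leaving $i$ end in $K$, and $K=S$.

(ii) By \eqref{triangle} and (i), a nonzero zero has the form $x_j=c\,\omega_ju_j$ with $c>0$ and $|\omega_j|=1$. Divide the $i$th equations for $x$ and for $u$ by $x_i^d$ and $u_i^d$, respectively, and subtract. This gives $\sum_{v\neq 0}|a_{iv}|u^v(1-\omega^v)=0$. Taking real parts, we get $\omega^v=1$ whenever $a_{iv}\neq 0$. The converse is clear.

(iii) Let $\C'$ be a tensor of either kind, and suppose $\C'x^d\leq 0$ for a nonzero $x\geq 0$. Extend $x$ by zeros if necessary. Then $\C x^d\leq 0$, so $x$ is a positive multiple of $u$. In the first case this is impossible because $x$ has a zero component. In the second it is impossible because $\C'u^d$ has a positive component.

(iv) The matrix $J$ is an irreducible $Z$-matrix, and $Ju=0$ by Euler's identity. So $J$ is a singular irreducible $M$-matrix, and the assertion is standard \cite[Chapter 6]{BP}.
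\end{proof}

We call a $Z$-tensor \emph{critical} if it is not a strong $M$-tensor, but all its proper principal subtensors are.

\begin{lemma}\label{critical}
Let $\C$ be critical. Then its digraph is strongly connected, and every nonzero $x\geq 0$ with $\C x^d\leq 0$ is positive. There are $\lambda\geq 0$ and $u>0$ with $(\C+\lambda\I)u^d=0$. If $(\C+t\I)y^d=0$ with $t$ real and $y>0$, then $t=\lambda$ and $y$ is a multiple of $u$. If $\C y^d<0$ for some $y>0$, then $\lambda>0$.
\end{lemma}
\begin{proof}
Let $S$ be the index set. If $x\geq 0$ satisfies $\C x^d\leq 0$ and has nonempty support $K\neq S$, then $\C[K]x_K^d\leq 0$, contrary to criticality. In particular, the vector $u$ of Proposition \ref{known} is positive. If no arc left a nonempty set $K\neq S$, we would have $\C[K]u_K^d=(\C u^d)_K\leq 0$, which is again impossible. So the digraph is strongly connected.

Now let $(\C+t\I)y^d=0$ with $y>0$. If $t\geq\lambda$, then $(\C+\lambda\I)y^d\leq 0$. By Lemma \ref{perron}(i), $y$ is a multiple of $u$, and hence $t=\lambda$. If $t\leq\lambda$, interchange the roles of $(t,y)$ and $(\lambda,u)$. Finally, if $\lambda=0$, then Lemma \ref{perron}(i) rules out $\C y^d<0$ with $y>0$.
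\end{proof}

\section{Patterns and their minors}
Let $S\subseteq[n]$ be nonempty, and put
$$L_S:=\Big\{v\in\ZZ^S:\ \sum_jv_j=0\Big\}.$$
A \emph{pattern on $S$} is a family $E=(E_i)_{i\in S}$, where $E_i\subseteq L_S$ is a set of steps at $i$ containing $0$. Patterns are ordered by inclusion. We write $\A[E]$ for the tensor on $S$ obtained by keeping only the coefficients $a_{iv}$ with $i\in S$ and $v\in E_i$. The pattern is \emph{connected} if the digraph with the arcs $i\to j$, where $v_j>0$ for some $v\in E_i$, is strongly connected. A pattern on a single index is connected.

A subgroup $\Lambda\subseteq L_S$ defines the pattern $E(\Lambda)$ consisting of all steps that lie in $\Lambda$. We call a pattern \emph{dyadic} if it equals $E(\Lambda)$ for some $\Lambda$ whose index in $L_S$ is one of $1,2,4,8,\ldots$. For given $m$ and $n$, there are finitely many patterns.

For a pattern $E$, let $V_E$ be the complex vector space of tensors on $S$ supported on $E$. Let $\Lambda_E$ be the group generated by the steps in $E$, and let $T_E:=\Hom(\Lambda_E,\CC^*)$. We write $z^v$ for the value of $z\in T_E$ at $v$. For $\C=[a_{iv}]\in V_E$, put
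$$f_i(z):=\sum_{v\in E_i}a_{iv}z^v\qquad(i\in S).$$
A \emph{root} of $\C$ is a common zero of the $f_i$ in $T_E$. Since $\CC^*$ is divisible, every $z\in T_E$ has the form $v\mapsto x^v$ with $x\in(\CC^*)^S$, and then $f_i(z)=(\C x^d)_i/x_i^d$. In the same way, every $z$ with positive values comes from some $x>0$. Let $X_E\subseteq V_E$ be the closure of the set of tensors that have a root. Finally, let $\Lambda(\C)$ be the group generated by the steps that carry nonzero coefficients of $\C$.

\begin{theorem}\label{geometry}
Let $E$ be a connected pattern on $S$. Then $\Lambda_E$ has finite index in $L_S$, and the following statements hold.
\begin{enumerate}
\item[(i)] $X_E$ is the zero set of a unique irreducible polynomial $R_E$ with $R_E(\I)=1$. This polynomial is real and homogeneous, and $\det\C=0$ whenever $R_E(\C)=0$.
\item[(ii)] There is an algebraic set $Y_E\subseteq X_E$ of dimension at most $\dim V_E-2$ such that every tensor in $X_E\setminus Y_E$ has exactly one root.
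\item[(iii)] Let $\C\in V_E$ be a $Z$-tensor with a strongly connected digraph and a positive zero. Then $t\mapsto R_E(\C+t\I)$ vanishes at $t=0$ to order exactly $[\Lambda_E:\Lambda(\C)]$, and this index is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=|S|$. The case $s=1$ is trivial, so let $s\geq 2$. For $\C\in V_E$ and $z\in T_E$, let $N(\C,z)$ be the $s\times s$ matrix whose $i$th row is $\sum_va_{iv}z^v\,v$. It has the same rank and left kernel as the differential of $(f_i)$ at $z$. If $z$ comes from a zero $x$ of $\C x^d$, and $J$ is the Jacobian of $\C x^d$ at $x$, then
$$N(\C,z)=\Diag(x^{[d]})^{-1}J\Diag(x).$$
Suppose $\C$ is as in (iii), with positive zero $u$. By Lemma \ref{perron}(iv), the matrix $N(\C,u)$ has rank $s-1$, and its left kernel is spanned by a positive vector. Its rows lie in the span of $\Lambda(\C)$, so $\Lambda(\C)$ has rank $s-1$. Such a tensor exists: take $a_{iv}=-1$ for all nonzero $v\in E_i$, take $a_{i0}=|E_i|-1$, and let $u=e$. Hence $\Lambda_E$ has rank $s-1$, and $T_E\cong(\CC^*)^{s-1}$.

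(i) Let $W\subseteq V_E\times T_E$ be the set of pairs $(\C,z)$ with $z$ a root of $\C$, and let $\pi:W\to V_E$ be the projection. The equations of $W$ can be solved for the diagonal coefficients. So $W$ is smooth and irreducible, of dimension $\dim V_E-1$.

Call $(\C,z)\in W$ \emph{regular} if $N(\C,z)$ has rank $s-1$ and its left kernel is spanned by a vector $\ell$ with no zero component. The regular pairs form a Zariski open subset of $W$, which is nonempty by the preceding paragraph. Differentiating the equations of $W$ shows that $\pi$ is an immersion at a regular pair, and that the image of its differential is the hyperplane
\begin{equation}\label{tangent}
\Big\{[a'_{iv}]\in V_E:\ \sum_{i\in S}\sum_{v\in E_i}\ell_i\,z^v\,a'_{iv}=0\Big\}.
\end{equation}
Thus $X_E$ is an irreducible hypersurface. It lies in $\{\det=0\}$, so it does not contain $\I$. It is invariant under scaling and under complex conjugation. This proves (i).

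(ii) Let $Y_E$ be the union of three sets: the singular locus of $X_E$, the closure of $X_E\setminus\pi(W)$, and the closure of the image of the nonregular pairs. Each has dimension at most $\dim V_E-2$. Let $\C\in X_E\setminus Y_E$. Then $\C$ has a root, and for every root $z$, the hyperplane \eqref{tangent} is the tangent space of $X_E$ at $\C$. The coefficients with $v=0$ determine $\ell$ up to a factor. The remaining ones then determine $z^v$ for every step $v$ in $E$. These steps generate $\Lambda_E$, so $z$ is unique.

(iii) Put $g=[\Lambda_E:\Lambda(\C)]$. By Lemma \ref{perron}(ii), the roots of $\C$ are the $g$ points $z_\chi:v\mapsto\chi(v)u^v$, where $\chi$ runs over the characters of $\Lambda_E/\Lambda(\C)$. Since $N(\C,z_\chi)=N(\C,u)$, all these roots are regular, with the same $\ell>0$. So $\pi$ maps a small neighborhood of each $(\C,z_\chi)$ onto a smooth branch of $X_E$ through $\C$.

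These branches cover $X_E$ near $\C$. Indeed, a tensor $\C'\in X_E$ has a zero in complex projective space, by (i). If $\C'$ is close to $\C$, then by compactness this zero is close to a projective zero of $\C$. By Lemma \ref{perron}(ii), the latter has no vanishing coordinate. Hence $\C'$ has a root close to some $z_\chi$.

By \eqref{tangent}, the $g$ branches have distinct tangent hyperplanes. Each is transversal to the direction $\I$, because $\sum_i\ell_i>0$. The polynomial $R_E$ is irreducible, so its gradient is nonzero on a dense subset of $X_E$. Therefore, near $\C$, it is a nonvanishing analytic function times the product of reduced local equations of the $g$ branches. Each of these equations vanishes to first order along $\C+t\I$.
\end{proof}

\gap
The polynomial $R_E$ is the sparse resultant \cite{GKZ,Stu} of the supports $E_i$. For a connected pattern $E$, we define the \emph{minor}
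$$\Delta_E(\A):=R_E(\A[E]).$$
If $E$ is connected and dyadic, we call $\Delta_E(\A)$ a \emph{dyadic minor} of $\A$.

\begin{example}\label{examples}
(1) Let $E=E(L_S)$. Since the determinant is irreducible, $\Delta_E(\A)=\det\A[S]$. So every principal minor is a dyadic minor.

(2) Let $m=2$. The nonzero steps at $i$ are the vectors $e_j-e_i$. If $E(\Lambda)$ is connected, then $\Lambda=L_S$. So the dyadic minors of a matrix are exactly its principal minors.

(3) Let $n=2$, and write $F_1=\sum_lp_l\,x_1^{d-l}x_2^l$ and $F_2=\sum_lp'_l\,x_2^{d-l}x_1^l$. The dyadic minors are $p_0$, $p'_0$ and, for each power of two $k\leq d$, the Sylvester resultant of
$$\sum_{l=0}^{h}p_{kl}\,y_1^{h-l}y_2^l\qquad\text{and}\qquad\sum_{l=0}^{h}p'_{kl}\,y_2^{h-l}y_1^l,\qquad h=\lfloor d/k\rfloor.$$
For the tensor \eqref{binary}, these are $a$, $a'$, $\det\A$ and $aa'-cc'$.
\end{example}

\section{$Z$-tensors with positive minors}
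We now come to the main result.

\begin{theorem}\label{main}
Let $\A$ be a $Z$-tensor of order $m\geq 2$ and dimension $n$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is a $Q$-tensor.
\item[(b)] $\A$ is a strong $M$-tensor.
\item[(c)] $\Delta_E(\A)>0$ for every connected pattern $E$ on every nonempty $S\subseteq[n]$.
\item[(d)] Every dyadic minor of $\A$ is positive.
\end{enumerate}
\end{theorem}
\begin{proof}
The equivalence of (a) and (b) is part of Proposition \ref{known}, and (c)$\Rightarrow$(d) is obvious.

(b)$\Rightarrow$(c): For $t\geq 0$, the tensor $\A[E]+t\I$ is a strong $M$-tensor, so its determinant is nonzero. By Theorem \ref{geometry}(i), the real polynomial $t\mapsto R_E(\A[E]+t\I)$ is monic and has no zero in $[0,\infty)$. Hence it is positive at $t=0$.

(d)$\Rightarrow$(b): Suppose $\A$ is not a strong $M$-tensor. We find a dyadic minor that is not positive.

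\emph{Step 1: choice of the pattern.} Take a minimal set $S$ such that $\A[S]$ is not a strong $M$-tensor. Consider the dyadic patterns $E$ on $S$ for which $\A[E]$ is not a strong $M$-tensor. The pattern $E(L_S)$ is one of them. Choose one that is minimal under inclusion, say $E=E(\Lambda)$, where $L_S/\Lambda$ is a finite $2$-group.

The tensor $\A[E]$ is critical. By Lemma \ref{critical}, $E$ is connected, and $(\A[E]+\lambda\I)u^d=0$ for some $\lambda\geq 0$ and $u>0$. If $\lambda=0$, then $\A[E]$ has a root, so $\Delta_E(\A)=0$ and we are done. Assume $\lambda>0$. Then $\C=\A[E]$ has the following properties:
\begin{enumerate}
\item[(1)] $\C u^d<0$.
\item[(2)] Every proper principal subtensor of $\C$ is a strong $M$-tensor.
\item[(3)] $\C[E']$ is a strong $M$-tensor for every dyadic pattern $E'\subsetneq E$ on $S$.
\end{enumerate}

\emph{Step 2: perturbation.} The $Z$-tensors in $V_E$ form a convex cone with nonempty interior in the real part of $V_E$. Properties (1)--(3) are open in this cone. The set $Y_E+\CC\,\I$ has dimension at most $\dim V_E-1$, so its real points are nowhere dense. Hence $\A[E]$ is a limit of $Z$-tensors $\C=[a_{iv}]\in V_E$ that satisfy (1)--(3) and also
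\begin{enumerate}
\item[(4)] $a_{iv}<0$ for all $i$ and all nonzero $v\in E_i$;
\item[(5)] $\C+t\I\notin Y_E$ for all $t$.
\end{enumerate}
It suffices to show that $R_E(\C)<0$ for each such $\C$, since this gives $\Delta_E(\A)\leq 0$.

By (1) and (2), $\C$ is critical, and the number $\lambda_\C$ given by Lemma \ref{critical} is positive. Put $\varphi(t):=R_E(\C+t\I)$. By (4) and Theorem \ref{geometry}(iii), $\lambda_\C$ is a simple zero of $\varphi$. As $\varphi$ is monic, we get $\varphi(0)<0$ once we know that $\varphi$ has no other zero in $[0,\infty)$.

\emph{Step 3: descent.} Let $t\geq 0$ and $\varphi(t)=0$. By (5) and Theorem \ref{geometry}(ii), the tensor $\C+t\I$ has exactly one root $z$. The conjugate of $z$ is also a root, so $z$ takes real values. Write
$$z^v=\chi(v)\,y^v\qquad(v\in\Lambda_E),$$
where $y>0$ and $\chi:\Lambda_E\to\{\pm1\}$ is a character. If $\chi$ is trivial, then $(\C+t\I)y^d=0$, and $t=\lambda_\C$ by Lemma \ref{critical}.

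Suppose that $\chi$ is not trivial. Define
$$\Lambda':=\{v\in L_S:\ kv\in\ker\chi\ \text{for some odd }k\}.$$
The group $L_S/\Lambda'$ is finite and has no nontrivial element of odd order. So $E':=E(\Lambda')$ is dyadic. We claim that
\begin{equation}\label{kernel}
E'_i=\{v\in E_i:\ \chi(v)=1\}\qquad(i\in S).
\end{equation}
The inclusion $\supseteq$ is clear. Conversely, let $v\in E'_i$, and let $kv\in\ker\chi\subseteq\Lambda$ with $k$ odd. Since $L_S/\Lambda$ is a $2$-group, we have $v\in\Lambda$. Thus $v\in E_i$, and $\chi(v)=\chi(v)^k=\chi(kv)=1$. This proves \eqref{kernel}.

The steps in $E$ generate $\Lambda_E$ and $\chi$ is nontrivial, so $E'\subsetneq E$. By \eqref{kernel}, the equations for the root $z$ can be written as
$$\sum_{v\in E'_i}a_{iv}\,y^v=-t+\sum_{v\in E_i\setminus E'_i}a_{iv}\,y^v\qquad(i\in S).$$
The last sum contains only off-diagonal coefficients, so the right side is non-positive. Hence $\C[E']y^d\leq 0$, contrary to (3). Therefore $\lambda_\C$ is the only zero of $\varphi$ in $[0,\infty)$.
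\end{proof}

\gap
A symmetric $Z$-tensor of even order is positive definite exactly when it is a strong $M$-tensor \cite{ZQZ}. We thus obtain a Sylvester-type criterion for a class of forms of arbitrary even degree.

\begin{corollary}
Let $\A$ be a symmetric $Z$-tensor of even order. Then $\langle\A x^{d},x\rangle>0$ for all nonzero real $x$ if and only if every dyadic minor of $\A$ is positive.
\end{corollary}

\noindent{\bf Remarks.}
By Example \ref{examples}(3), the $Q$-property of a two-dimensional $Z$-tensor is decided by $\lfloor\log_2d\rfloor+3$ signs. In particular, the tensor \eqref{binary} is a $Q$-tensor if and only if
$$a>0,\qquad a'>0,\qquad aa'>cc',\qquad (aa'-cc')^2>(ab'+bc')(a'b+b'c).$$
The prime two enters the theorem because $\pm1$ are the only real roots of unity. Groups of exponent larger than two enter because a real point of $T_E$ need not come from a real vector $x$.

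\section{Some refined results}
In this section, we show that the list of minors in Theorem \ref{main} cannot be shortened on the full index set. We then return to the local degrees used in \cite{GLQX}.

\gap
\noindent{\bf Irredundancy.}
The next result compares a dyadic minor with all other minors, whether dyadic or not.

\begin{theorem}\label{sharp}
Let $E$ be a connected dyadic pattern on $[n]$. Then there is a $Z$-tensor $\A$, which is not a $Q$-tensor, such that
$$\Delta_E(\A)<0\qquad\text{and}\qquad\Delta_{E'}(\A)>0$$
for every connected pattern $E'\neq E$ on every nonempty $S\subseteq[n]$.
\end{theorem}
\begin{proof}
Write $E=E(\Lambda)$, where $L_{[n]}/\Lambda$ is a finite $2$-group. Define $\C\in V_E$ by $a_{iv}=-1$ for all nonzero $v\in E_i$, and $a_{i0}=|E_i|-1$. Then $\C e^d=0$, the digraph of $\C$ is strongly connected, and $\Lambda(\C)=\Lambda_E$. Put $\A=\C-\varepsilon\I$ with $\varepsilon>0$. Since $\A e^d<0$, this is not a $Q$-tensor. We show that the signs are as stated when $\varepsilon$ is small. There are only finitely many patterns, so we may treat them one at a time.

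Suppose that $E'$ is a pattern on a proper subset of $[n]$, or that it does not contain $E$. By Lemma \ref{perron}(iii), $\C[E']$ is a strong $M$-tensor. So is $\A[E']$ for small $\varepsilon$, and hence $\Delta_{E'}(\A)>0$.

Now suppose that $E'\supseteq E$ is a pattern on $[n]$. Then $\C[E']=\C$. For $t>0$, the tensor $\C+t\I$ is a strong $M$-tensor, so $R_{E'}(\C+t\I)>0$. By Theorem \ref{geometry}(iii), this polynomial in $t$ vanishes at $0$ to order $g=[\Lambda_{E'}:\Lambda_E]$. Hence $\Delta_{E'}(\A)$ has sign $(-1)^g$ for small $\varepsilon$.

If $E'=E$, then $g=1$. Conversely, suppose $g$ is odd. Every step $v$ in $E'$ satisfies $gv\in\Lambda_E\subseteq\Lambda$, and so $v\in\Lambda$. This gives $E'=E$. Thus $g$ is even whenever $E'\neq E$.
\end{proof}

\begin{corollary}
Suppose that the positivity of a family of minors $\Delta_E$ characterizes the $Q$-tensors among the $Z$-tensors of order $m$ and dimension $n$. Then the family contains every dyadic minor on $[n]$. For $m\geq 3$, the number of these is at least the number of partitions of the set $[n]$. In particular, for $m\geq 3$ and $n\geq 2$, some $Z$-tensor has positive principal minors and is not a $Q$-tensor.
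\end{corollary}
\begin{proof}
The first assertion is immediate from Theorem \ref{sharp}. For a partition of $[n]$, let $\Lambda$ consist of those $v\in L_{[n]}$ whose sum over each block is even. Then $\Lambda\supseteq 2L_{[n]}$, so $E(\Lambda)$ is dyadic. For $d\geq 2$, it contains the step $2(e_j-e_i)$ at $i$ for all $j\neq i$, so it is connected. It contains $e_j-e_i$ exactly when $i$ and $j$ lie in the same block. Thus distinct partitions give distinct patterns. For the last assertion, apply Theorem \ref{sharp} to a partition with more than one block.
\end{proof}

\gap
\noindent{\bf Local degrees.}
If a map $F$ vanishes on $\RR^S$ only at the origin, we write $\deg(F,0)$ for its local degree there. We use the standard properties of degree, as given in \cite[Section 2.1]{FaP}. By \cite[Theorems 5.1 and 5.2]{GLQX}, the map of every principal subtensor of a strong $M$-tensor of even order vanishes only at the origin and has degree one. The converse fails, even if the principal minors are also required to be positive.

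\begin{example}\label{degexample}
Let $m=4$ and $n=2$, and put
$$F_1=(x_1-4x_2)(x_1+3x_2)(2x_1+x_2)=2x_1^3-x_1^2x_2-25x_1x_2^2-12x_2^3,$$
with $F_2(x_1,x_2)=F_1(x_2,x_1)$. This is a $Z$-tensor with positive diagonal. It is not a $Q$-tensor, since $F(e)<0$.

The polynomial $F_2(1,t)=(t-4)(t+3)(2t+1)$ vanishes at $t=-3,\,-\frac12,\,4$, and its derivative has signs $+,-,+$ there. The corresponding values of $F_1(1,t)$ are $104$, $-\frac94$ and $-1170$. The determinant is $2^3$ times the product of these values, so it is positive. Each of the three lines $x_2=tx_1$ contains exactly one solution of $F(x)=e_1$. By Euler's identity, the Jacobian determinant at that solution has the sign of $F_1(1,t)\,\frac{d}{dt}F_2(1,t)$. Hence $\deg(F,0)=1+1-1=1$. The failure of the $Q$-property is detected by the dyadic minor for $2L_{[2]}$, which equals $2\cdot2-25\cdot25$.
\end{example}

Lattices repair the converse here as well. For degrees, those containing $2L_S$ are enough.

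\begin{theorem}\label{degree}
Let $\A$ be a $Z$-tensor of even order. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is a $Q$-tensor.
\item[(b)] For every nonempty $S\subseteq[n]$ and every subgroup $\Lambda$ with $2L_S\subseteq\Lambda\subseteq L_S$, the map $F^\Lambda(x):=\A[E(\Lambda)]x^d$ vanishes on $\RR^S$ only at the origin, and $\deg(F^\Lambda,0)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b): Each $\A[E(\Lambda)]$ is a strong $M$-tensor, so \cite[Theorem 5.1]{GLQX} applies.

(b)$\Rightarrow$(a): Suppose $\A$ is not a strong $M$-tensor. Take a minimal $S$ such that $\A[S]$ is not a strong $M$-tensor. Then take a minimal $\Lambda$ between $2L_S$ and $L_S$ such that $\C:=\A[E(\Lambda)]$ is not a strong $M$-tensor. The tensor $\C$ is critical. Let $\lambda$ and $u$ be as in Lemma \ref{critical}. If $\lambda=0$, then $F^\Lambda(u)=0$ and (b) fails. So assume $\lambda>0$, and scale $u$ so that $\|u\|^2=\lambda$ in the Euclidean norm. Put
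$$H:=\{\sigma\in\{\pm1\}^S:\ \sigma^v=1\ \text{for all }v\in\Lambda\}.$$
As $d$ is odd, we have $F^\Lambda(\sigma x)=\sigma F^\Lambda(x)$ for $\sigma\in H$, where products are taken componentwise.

Let $(\C+t\I)x^d=0$, with $t\geq 0$ and $x\neq 0$ real. By \eqref{triangle} and Lemma \ref{critical}, $y:=|x|$ is positive. Write $x=\sigma y$ with $\sigma\in\{\pm1\}^S$, and let $\Lambda':=\{v\in\Lambda:\sigma^v=1\}$. Then $\Lambda'\supseteq 2L_S$. The computation in Step 3 of Theorem \ref{main} gives $\A[E(\Lambda')]y^d\leq 0$. By minimality, $\Lambda'=\Lambda$; that is, $\sigma\in H$. Hence $(\C+t\I)y^d=0$, so $t=\lambda$ and $y$ is a multiple of $u$.

It follows that $F^\Lambda$ vanishes only at the origin, and that the zeros of
$$G(x):=F^\Lambda(x)+\|x\|^2x^{[d]}$$
are the origin and the $|H|$ points $\sigma u$ with $\sigma\in H$. On a large ball, $G$ has the same degree as $\|x\|^2x^{[d]}$. This degree is one, because $\langle x,x^{[d]}\rangle>0$ for $x\neq 0$. Near the origin, the second term of $G$ is of higher order, so the local degree of $G$ there is $\deg(F^\Lambda,0)$.

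Let $J$ be the Jacobian of $(\C+\lambda\I)x^d$ at $u$. By Lemma \ref{perron}(iv),
$$\det G'(u)=\det\big(J+2u^{[d]}u^{\top}\big)=2\,u^{\top}(\adj J)\,u^{[d]}>0.$$
Since $G(\sigma x)=\sigma G(x)$ for $\sigma\in H$, each zero $\sigma u$ has local degree one. Adding the local degrees, we obtain
$$\deg(F^\Lambda,0)=1-|H|.$$
The group $H$ contains $\pm e$, so this degree is negative and (b) fails.
\end{proof}

\gap
\noindent{\bf Concluding Remarks.}
Theorem \ref{main} is a structural criterion. The degrees of the minors grow exponentially with the dimension when $m\geq 3$, and we do not propose them as a numerical test. Two questions remain. First, Theorem \ref{sharp} concerns the full index set, and we have not determined which minors on proper subsets can be omitted. For matrices, the leading sets $\{1,\ldots,k\}$ suffice; we do not know whether this holds for all orders. Second, our criterion uses strict inequalities. We have not given a criterion by minors for $M$-tensors that may be singular.

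\end{document}
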